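# Sparse Graphical Models from Samples Truncated by Unknown Local Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider sparse estimation when samples are truncated by a rule that is neither known nor available through an oracle. The rule may be an *arbitrary* function of unknown tests, each of which reads at most $r$ coordinates. The tests that read any one coordinate have total crossing number at most $k$. Examples include unions of boxes, decision forests and Boolean combinations of sparse polynomial inequalities. Such a truncation set may be impossible to learn, and its mass may be exponentially small in the dimension $d$.

(i) For bounded-degree Gaussian graphical models of bounded scale and any fixed $r$, we estimate every row of the precision matrix to error $\epsilon$, and so recover the graph, from $\mathrm{poly}(k,1/\alpha,1/\epsilon)\log d$ samples in polynomial time. Here $\alpha$ is a survival probability that concerns only two coordinates at a time. For threshold tests ($r=1$) and constant $\alpha$, the bound is $\tilde O(k^3\epsilon^{-2}\log d)$.

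(ii) The same bounds hold for sparse linear regression with unknown noise variance, when the rule may in addition depend on the covariates in any way.

The exponent $3$ is optimal. In general $k^{\Omega(r)}$ samples and $d^{\Omega(r)}$ statistical queries are necessary. Our main estimator discards small regions where the observed density visibly jumps and runs score matching on the rest.

## 1 Introduction

Sparsity makes it possible to estimate a model in $d$ dimensions from about $\log d$ samples. We ask whether this remains possible under an unknown selection bias, for two models.

- **Sparse Gaussian graphical models.** The samples come from $\mathcal N(\mu,\Theta^{-1})$. The goal is to find the sparse precision matrix $\Theta$, whose off-diagonal support is the conditional independence graph.
- **Sparse linear regression.** The samples are pairs $(x,y)$ with $y=\Omega_0+x^\top\Omega+\mathcal N(0,\sigma^2)$. The goal is to find the sparse vector $\Omega$.

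Under *truncation*, a sample is seen only if it lies in a set $S$. Daskalakis, Gouleakis, Tzamos and Zampetakis [DGTZ18] estimate a Gaussian efficiently given a membership oracle for a set of constant mass. They also show that estimation is impossible when $S$ is unknown and arbitrary. Bhattacharyya, Desai, Nagarajan and Panageas [BDNP20] study the two sparse models in the oracle setting. They leave open the design of polynomial-time estimators and the recovery of the graph, for instance by neighborhood selection.

Without an oracle, polynomial-time estimation of a Gaussian is known for one axis-parallel box [LMZ24] and one halfspace [LMZ24, LSSW26]. The most general such result is that of Vári-Kakas and Wiedmer [VW26]. If $S$ has constant mass and a polynomial of degree $m$ vanishes on its boundary, they use $d^{O(m)}/\epsilon^2$ time and samples. This covers functions of a constant number of halfspaces.

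A selection procedure on $d$ variables, such as a list of eligibility criteria with exceptions, typically makes a number of tests that grows with $d$. Each test looks at few variables, and the fraction of samples that survive can be $e^{-\Omega(d)}$. We show that for such procedures polynomial time and $O(\log d)$ samples suffice, however the outcomes of the tests are combined.

**Statement of the results.** A *selection rule* is a Borel function $w:\mathbb R^d\to[0,1]$. A sample $x$ from a density $\gamma$ is kept with probability $w(x)$, so the observed density is
$$p=w\gamma/Z,\qquad Z=\mathbb E_\gamma w>0 .$$
Truncation is the case $w=\mathbf 1_S$.

A *test* is a Borel function $h:\mathbb R^T\to\{0,1\}$ of a set $T$ of coordinates. It has *crossing number* at most $\kappa\ge1$ if every axis-parallel line splits into at most $\kappa+1$ intervals (possibly points) on which $h$ is constant. One can take $\kappa=1$ for halfspaces and monotone sets, $\kappa=2$ for convex sets, and $\kappa$ equal to the degree for a polynomial inequality.

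**Definition 1.1 (Local rule).** The rule $w$ is *$(r,k)$-local* if
$$w(x)=F\big(h_1(x_{T_1}),\dots,h_m(x_{T_m})\big),$$
where $F:\{0,1\}^m\to[0,1]$ is arbitrary, $|T_a|\le r$ for all $a$, and the crossing numbers satisfy $\sum_{a:\,i\in T_a}\kappa_a\le k$ for every coordinate $i$.

**Definition 1.2 (Local survival).** The rule has *local survival probability* at least $\alpha\in(0,1]$ if for all $i\ne j$ there is a Borel function $w_{ij}\ge w$, not depending on $x_i,x_j$, with $\mathbb E_\gamma w_{ij}\le Z/\alpha$.

In words, waiving all requirements on two coordinates multiplies the survival probability by at most $1/\alpha$. Taking $w_{ij}=1$ shows that $\alpha=Z$ is always allowed, but $\alpha$ can be far larger. For the box $(-2,2)^d$ and the tridiagonal model in the experiments of [BDNP20], $Z=e^{-\Theta(d)}$ while $\alpha$ is a constant.

**Theorem 1.3 (Graphical models).** *Let $d\ge2$, $\gamma=\mathcal N(\mu,\Theta^{-1})$ and $v=\Theta\mu$. Let $w$ be $(r,k)$-local with local survival probability at least $\alpha$. Suppose that each row of $\Theta$ has at most $s$ non-zero entries, and that for some $\lambda\ge1$ and all $i$,*
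$$|v_i|+\sum_j|\Theta_{ij}|\le\lambda,\qquad \mathbb E_p\, e^{x_i^2/\lambda^2}\le2 .$$
*Given only $r,k,s,\lambda,\alpha$, numbers $\epsilon,\delta\in(0,\frac12)$ and $n$ samples from $p$, an algorithm running in time $d^{r+O(1)}\mathrm{poly}(n)$ returns $\hat v,\hat\Theta$ such that, with probability at least $1-\delta$,*
$$\max_i\Big(|\hat v_i-v_i|+\sum_j|\hat\Theta_{ij}-\Theta_{ij}|\Big)\le\epsilon .$$
*The following sample sizes suffice, where $C$ is absolute and $C_r$ depends only on $r$.*

*(a) For every $r$: $\;n=C_r\left(\dfrac{ks\lambda}{\alpha\epsilon}\right)^{Cr^2}\log\dfrac{2d}\delta$.*

*(b) For $r=1$: $\;n=\left(\dfrac{2s\lambda}{\alpha}\right)^{C}\dfrac{k^3\log^C(3k)}{\epsilon^2}\log\dfrac{2d}\delta$.*

The tests, the coordinates they read and the function $F$ are all unknown. The tail condition only fixes a scale, and Section 4 bounds it in terms of $\mu,\Theta,\alpha$. We note three consequences.

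- If every edge has $|\Theta_{ij}|>2\epsilon$, thresholding $\hat\Theta$ at $\epsilon$ recovers the graph exactly. This answers both questions of [BDNP20] for local rules, with no oracle and no lower bound on $Z$.
- For $r=1$ and constant $k,s,\lambda,\alpha$, Frobenius error $\epsilon$ takes $O(d\log d/\epsilon^2)$ samples. This matches, up to logarithms, the rate that [BDNP20] obtain with an oracle.
- Taking $s=d$ gives a polynomial-time estimator for every Gaussian with polynomially bounded $\mu,\Theta,\Theta^{-1}$, truncated to a set of mass $1/\mathrm{poly}(d)$ that is any function of $\mathrm{poly}(d)$ halfspaces on $O(1)$ coordinates each. We know of no earlier polynomial-time algorithm even for a union of two unknown boxes.

Every union of orthants is $(1,1)$-local. So even the smallest of our classes has VC dimension at least $2^d$, and learning the set first is not an option.

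**Theorem 1.4 (Linear regression, informal).** *Suppose the selection rule depends on $y$ only through tests that read $y$ and at most $r-1$ covariates, and these tests have total crossing number at most $k$. It may depend on $x$ arbitrarily. If the covariates have bounded conditional densities, then under the corresponding survival and scale conditions, the sample sizes of Theorem 1.3 suffice to estimate $\sigma^{-2}(\Omega_0,1,\Omega)$ to $\ell_1$-error $\epsilon$, in polynomial time for fixed $r$.*

Neither $r$ nor $k$ can be dropped from the hypotheses.

**Theorem 1.5 (Lower bounds).** *The following hold for algorithms that succeed with probability $2/3$, even if $s,\lambda,\alpha$ are suitable absolute constants and $w$ is the indicator of a set of mass at least $\alpha$.*

*(a) Let $r=1$, $\epsilon\le1/6$ and $d\ge C\log(k/\epsilon)$. For every $\zeta>0$, estimating $v_1$, or $\Theta_{11}$, to error $\epsilon$ requires $c_\zeta k^{3-\zeta}/\epsilon^2$ samples.*

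*(b) Let $3\le r\le d$ and $k\ge2$. Deciding whether $\Theta_{12}$ is $0$ or $\frac12$ requires $\Omega(k^{(r-2)/2})$ samples.*

*(c) Let $3\le r\le d$ and $k=2$. The same decision requires $\frac{\tau^2}3\binom{d-2}{r-2}$ statistical queries of tolerance $\tau$.*

The factor $\epsilon^{-2}\log d$ in Theorem 1.3(b) is needed already without truncation [WWR10].

**Our techniques.** We regress each coordinate $y$ on the others. Between the points where a test changes value, $\partial_y\log p$ is an affine function whose coefficients are the parameters we want. Integration by parts therefore gives linear equations for the parameters, plus boundary terms from the jumps of $w$. These terms can be as large as the signal. We cannot hope to locate all the jumps, since the sign of a jump may be a random function of all the other coordinates.

We remove only the jumps that we can see. The algorithm looks for a small cell, defined by at most $r$ coordinates, on which the empirical derivative of $p$ is much larger than the mass. It discards that cell and repeats. The total variation of $p$ in the direction $y$ is bounded, and it pays for all the removals, so most of the data remain.

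The main step is to show that the remaining jumps cancel. They lie in a union of cells of small total mass, and no single cell contributes much. But the cells overlap and the contributions are signed, so this does not bound the contribution of the union. We construct a linear combination of cell indicators that has small total mass and equals exactly $1$ at almost all of the jumps (Lemma 3.10). It involves no cell on more than $r$ coordinates, which keeps $k$ out of the exponent.

**Other related works.** For unknown sets of bounded Gaussian surface area, estimation takes time $d^{\mathrm{poly}(1/\epsilon)}$ [KTZ19, LMZ24], and statistical query algorithms cannot do better [DKPZ24]. The hard sets there are built from rectangles in a hidden rotated plane, so they are not local. Sparse regression with a known set is treated in [DRZ20]. Regression with the response truncated to a fixed unknown union of intervals is treated in [KMKC26].

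Integration by parts against a weight that vanishes on the boundary is the basis of truncated score matching [Hyv07, YDS20, LKW22]. Those methods need to know the boundary. The work [VW26] uses such identities to estimate parameters without learning the set. It allows dense tests and arbitrary conditioning, which we do not.

We also use neighborhood regression [MB06] and the Dantzig selector [CT07]. Our removal loop is in the spirit of filtering in robust statistics [DKK+16] and of the Calderón–Zygmund decomposition. The marking rule in Lemma 3.10 resembles replacing a robust sunflower by its core [Ros14]. The lower bounds adapt moment matching [LNS99], the random sets of [DGTZ18], and the orthogonality argument of [BFJ+94].

## 2 Preliminaries

**Notation.** We write $x_T$ for the coordinates in $T$, and $x_{-j}$ for all coordinates except $j$. The symbols $\mathbb P,\mathbb E$ refer to the observed law $p$ unless stated otherwise, and $\hat{\mathbb E}$ is the sample mean. The largest absolute entry of a matrix is $\|\cdot\|_{\max}$. For a signed measure $\nu$, we write $\nu(f)=\int f\,d\nu$, $|\nu|$ for its variation and $\|\nu\|$ for the mass of $|\nu|$. The letter $C$ denotes absolute constants that may change between occurrences. Running times count arithmetic operations.

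**Hat functions.** For a mesh $\eta>0$ and $b\in\mathbb Z$, let $\Lambda_b(y)=(1-|y/\eta-b|)_+$. At most two of these are non-zero at any point. They satisfy $\sum_b\Lambda_b=1$, $\int\Lambda_b=\eta$, and $\sum_b|\Lambda_b'|\le2/\eta$ almost everywhere.

**Concentration.** Besides Hoeffding's inequality we use Bernstein's inequality in the following form. If $\mathbb E|X|^j\le j!\,\pi_0b_0^j$ for all $j\ge2$, then with probability at least $1-2e^{-z}$,
$$|\hat{\mathbb E}X-\mathbb EX|\le Cb_0\big(\sqrt{\pi_0z/n}+z/n\big).$$

**Statistical queries.** A query of tolerance $\tau$ is a function $f$ with values in $[-1,1]$. The answer is any number within $\tau$ of $\mathbb Ef$.

## 3 Sparse Linear Regression

Let $x\in\mathbb R^d$ have an unknown density $g$, and let $y=\Omega_0+x^\top\Omega+\mathcal N(0,\sigma^2)$ with independent noise. Write $\gamma(x,y)$ for the joint density. We observe samples from $p=w\gamma/Z$. Put
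$$\xi=(1,y,x),\qquad\theta=\sigma^{-2}(-\Omega_0,1,-\Omega),\qquad\text{so that}\qquad\partial_y\gamma=-\langle\theta,\xi\rangle\gamma .\tag{3.1}$$
The constant coordinate of $\xi$ has index $0$.

### 3.1 Assumptions

**Assumption 3.1 (Locality).** We have $w(x,y)=F\big(x;h_1(y,x_{T_1}),\dots,h_m(y,x_{T_m})\big)$, where $F$ is a Borel function with values in $[0,1]$, $|T_a|\le r-1$, and $\sum_a\kappa_a\le k$.

**Assumption 3.2 (Local survival).** For each $j\in[d]$ there is a Borel function $w_j(x_{-j})\ge w(x,y)$ with $\mathbb E_\gamma w_j\le Z/\alpha$.

**Assumption 3.3 (Sparsity and normalization).** The vector $\theta_{-0}$ has at most $s$ non-zero entries, and $\|\theta\|_1\le\lambda$, where $\lambda\ge1$. Also $\mathbb E\,e^{\xi_l^2/\lambda^2}\le2$ for all $l\ne0$.

**Assumption 3.4 (Spread of the covariates).** For each $j$, $g(x)\le\lambda\,g_{-j}(x_{-j})$, where $g_{-j}$ is the density of $x_{-j}$ before selection.

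### 3.2 Parameter Recovery

The formal version of Theorem 1.4 is the following.

**Theorem 3.5.** *Under Assumptions 3.1–3.4, one can compute in time $d^{r+O(1)}\mathrm{poly}(n)$ a vector $\hat\theta$ with $\|\hat\theta-\theta\|_1\le\epsilon$ with probability at least $1-\delta$. This holds (a) for every $r$, with $n$ as in Theorem 1.3(a), and (b) for $r=1$, with $n$ as in Theorem 1.3(b).*

In particular, thresholding recovers the support of $\Omega$ if its non-zero entries exceed $2\epsilon\sigma^2$ in absolute value.

### 3.3 Useful Lemmas

Set
$$A=\lambda^2/\alpha,\qquad\omega=1/(128A\lambda),\qquad\bar w(x)=\min_jw_j(x_{-j}),\qquad\bar p=\bar w\gamma/Z .$$
Replacing $F(x;\cdot)$ by $\min\{F(x;\cdot),\bar w(x)\}$ does not change $w$. So we assume that $F(x;\cdot)\le\bar w(x)$ for every pattern of test outcomes, including patterns that never occur.

**Lemma 3.6 (Envelope).** *We have $\int\bar p\le1/\alpha$. There are functions $e(x)$ and $e_j(x_{-j})$, each of integral at most $A$ over its own variables, with $p(x,y)\le\bar p(x,y)\le e(x)\le e_j(x_{-j})$.*

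*Proof.* The first claim follows from Assumption 3.2. Since $\sigma^{-2}\le\lambda$, the density of $y$ given $x$ under $\gamma$ is at most $\sqrt\lambda$. Take $e=\sqrt\lambda\,\bar wg/Z$ and $e_j=\lambda^{3/2}w_jg_{-j}/Z$. ∎

The next lemma reduces estimation to finding a weight for which integration by parts is nearly valid. Call a weight $\varphi(x,y)\ge0$ *admissible* if

- $\mathbb E[\varphi;\,|y|\le2\lambda]\ge\frac14$, and
- $\varphi(x,y)\le W(y)$ for some $W$ with $\int_IW\le2|I|$ for every interval $I$ of length at least $\omega$.

For later use, Assumption 3.3 gives $\mathbb P(|y|\le2\lambda)\ge\frac78$ and $\mathbb E\xi_l^2\le\lambda^2$.

**Lemma 3.7 (Dantzig selector).** *Let $\varphi$ be admissible and $H=\mathbb E[\varphi\,\xi\xi^\top]$, with $H_{ll}\le B^2$ for all $l$, where $B\ge1$. Suppose $\|\hat H-H\|_{\max}\le u$ and $\|\hat c-H\theta\|_\infty\le u$. Then the linear program*
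$$\min\|\theta'_{-0}\|_1\quad\text{subject to}\quad\|\theta'\|_1\le\lambda,\quad\|\hat H\theta'-\hat c\|_\infty\le2\lambda u\tag{3.2}$$
*is feasible, and any solution satisfies $\|\hat\theta-\theta\|_1\le Cs^2B^2A^2\lambda^3u$.*

*Proof.* The vector $\theta$ is feasible. Let $\Delta=\hat\theta-\theta$ and $N=(\Delta^\top H\Delta)^{1/2}$. The constraints give $\|H\Delta\|_\infty\le4\lambda u$. By optimality, $\Delta_{-0}$ has at least half of its $\ell_1$-norm on the support of $\theta_{-0}$. Hence $\|\Delta_{-0}\|_1\le2s\|\Delta_{-0}\|_\infty$.

Fix $l\ne0$ with $\Delta_l\ne0$. The inequality $|\langle\Delta,\xi\rangle|\le\omega|\Delta_l|$ confines $\xi_l$ to an interval of length $2\omega$ once the other coordinates are fixed. Use $p\le e_j$ if $\xi_l=x_j$, and $p\le e$ if $\xi_l=y$. In both cases,
$$\mathbb E\big[\varphi;\ |y|\le2\lambda,\ |\langle\Delta,\xi\rangle|\le\omega|\Delta_l|\big]\le16A\lambda\omega=\tfrac18 .$$
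Thus $N^2\ge\omega^2\Delta_l^2/8$, and so $\|\Delta_{-0}\|_1\le6sN/\omega$.

Since $H_{00}\ge\frac14$, the triangle inequality for the seminorm defined by $H$ gives $|\Delta_0|/2\le N+B\|\Delta_{-0}\|_1$. Therefore $\|\Delta\|_1\le20sBN/\omega$. Combining this with $N^2\le4\lambda u\|\Delta\|_1$ proves the lemma. ∎

### 3.4 Filtered Score Matching

Let $C_0$ be a large absolute constant, and put
$$t=\lceil C_08^rksA\lambda/\epsilon\rceil,\quad R=t^2,\quad M=4t^5,\quad\eta=t^{-12r},\quad q=\eta^{-4},\quad\tau=q^{-r}.$$

**Discretization.** Let $\mathcal X=\{b\in\mathbb Z:|b\eta|\le R\}\times\mathbb R^d$. Through Section 3.9, sums over $b$ run over this range. Define a measure $\pi$ and a signed measure $D$ on $\mathcal X$ by
$$\pi(f)=\mathbb E\sum_b\Lambda_b(y)f(b,x),\qquad D(f)=\mathbb E\sum_b\Lambda_b'(y)f(b,x).$$
Their empirical versions are $\hat\pi$ and $\hat D$. One may think of $\pi$ as $p$, and of $D$ as $-\partial_yp$.

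Let $\psi(b,x)$ be the vector $(1,b\eta,x)$ with every entry clipped to $[-R,R]$. Since $R/\lambda\ge t\ge C_08^r$, Assumption 3.3 gives $\mathbb E[x_j^2;|x_j|\ge R]\le2t^4e^{-t^2}\le\eta^4$. Hence for all $j$ and $l$,
$$\mathbb P(|x_j|\ge R)\le\eta^4,\qquad\mathbb E\sum_b\Lambda_b(y)\big(\xi_l-\psi_l(b,x)\big)^2\le\eta^2 .\tag{3.3}$$

Divide $[-R,R)$ into $q$ equal half-open intervals. Let $\tilde x_j$ be the left endpoint of the interval containing $x_j$, or of the nearest interval if there is none. A *cell* is a set
$$\{(b,x)\in\mathcal X:\ b=b_0,\ \tilde x_U=z\},\qquad|U|\le r-1 .$$
The family $\mathcal Q$ of cells has at most $(2R/\eta+1)(1+dq)^{r-1}$ members.

**The algorithm.**

1. Set $\mathcal K=\mathcal X$.
2. While some $Q\in\mathcal Q$ and some $l$ satisfy
$$|\hat D(\psi_l\mathbf 1_{\mathcal K\cap Q})|>M\hat\pi(\mathcal K\cap Q)+2\tau,$$
replace $\mathcal K$ by $\mathcal K\setminus Q$. Stop after $t^5/\tau$ rounds in any case.
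3. Solve (3.2) with $\hat H=\hat\pi(\psi\psi^\top\mathbf 1_{\mathcal K})$, $\hat c=\hat D(\psi\mathbf 1_{\mathcal K})$ and $u=t^{-3}$.

### 3.5 Error Analysis

We first separate the jumps of $p$ from its smooth part. Let $J=\bigcup_aT_a$. Let $P_a(x)$ be the set of at most $\kappa_a$ breakpoints of $y\mapsto h_a(y,\tilde x_{T_a})$. It depends only on $\tilde x_{T_a}$. We identify measures on $\mathcal X$ with their densities.

**Lemma 3.8 (Decomposition).** *We can write $D=\langle\theta,\psi\rangle\pi+\nu+\mathcal E$, where $\|\mathcal E\|\le2\lambda\eta$, $\nu=\sum_a\nu_a$, and*
$$|\nu_a(b,x)|\le e(x)\,\mathbf 1\{x_J\in[-R,R)^J\}\sum_{z\in P_a(x)}\Lambda_b(z).\tag{3.4}$$
*Moreover, $\|D\|\le t^3$.*

The bound on $\|D\|$ limits what the filter can remove.

**Lemma 3.9 (Filter).** *Let $\mathcal Q$ be any finite family of Borel subsets of $\mathcal X$, and let*
$$n\ge C\Big(\frac{MR^2}{\eta\tau}\Big)^2\Big(\frac{t^5}\tau\log(|\mathcal Q|+1)+\log\frac{2d}\delta\Big).$$
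*With probability at least $1-\delta$, the final set $\mathcal K$ satisfies:*

*(i) $\pi(\mathcal X\setminus\mathcal K)\le\frac14$;*

*(ii) $|D(\psi_l\mathbf 1_{\mathcal K\cap Q})|\le M\pi(Q)+3\tau$ for all $Q\in\mathcal Q$ and all $l$;*

*(iii) $\hat H$ and $\hat c$ are entrywise within $\tau$ of $\pi(\psi\psi^\top\mathbf 1_{\mathcal K})$ and $D(\psi\mathbf 1_{\mathcal K})$.*

The last lemma lets us pass from single cells to all the jumps together. The function $G$ appears only in the analysis.

**Lemma 3.10 (Covering the jumps).** *There is a linear combination $G=\sum_Qc_Q\mathbf 1_Q$ of indicators of cells with $|1-G|\le t$ everywhere and*
$$\sum_Q|c_Q|\pi(Q)\le t^{-10},\qquad\sum_Q|c_Q|\le t^{-10}q^r,\qquad|\nu|(\{G\ne1\})\le t^{-7}.$$

### 3.6 Proof of Theorem 3.5(a)

Work on the event of Lemma 3.9. Let $D_0=D-\langle\theta,\psi\rangle\pi=\nu+\mathcal E$. Fix $l$ and put $f=\psi_l\mathbf 1_{\mathcal K}$. We have $|f|\le R$ and $|\langle\theta,\psi\rangle|\le\lambda R$. Lemmas 3.9(ii) and 3.10 give
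$$|D_0(fG)|\le\sum_Q|c_Q|\big((M+\lambda R^2)\pi(Q)+3\tau\big)\le5t^{-5}+3t^{-10}.$$
Lemmas 3.8 and 3.10 give
$$|D_0(f(1-G))|\le Rt\big(|\nu|(\{G\ne1\})+\|\mathcal E\|\big)\le t^{-4}+t^{-8}.$$
Adding the two bounds,
$$\big\|D(\psi\mathbf 1_{\mathcal K})-\pi(\psi\psi^\top\mathbf 1_{\mathcal K})\,\theta\big\|_\infty\le2t^{-4}.\tag{3.5}$$

Define $\varphi(x,y)=\sum_b\Lambda_b(y)\mathbf 1_{\mathcal K}(b,x)\in[0,1]$. By Lemma 3.9(i), $\mathbb E[\varphi;|y|\le2\lambda]\ge\frac78-\frac14$. So $\varphi$ is admissible with $W=1$.

By (3.3) and Cauchy–Schwarz, $H=\mathbb E[\varphi\,\xi\xi^\top]$ is entrywise within $(\lambda+R)\eta\le2R\eta$ of $\pi(\psi\psi^\top\mathbf 1_{\mathcal K})$. With (3.5) and Lemma 3.9(iii), this gives
$$\|\hat H-H\|_{\max}\le\tau+2R\eta\le t^{-3},\qquad\|\hat c-H\theta\|_\infty\le\tau+2t^{-4}+2\lambda R\eta\le t^{-3}.$$
Lemma 3.7 with $B=\lambda$ now yields $\|\hat\theta-\theta\|_1\le Cs^2A^2\lambda^5t^{-3}$. This is at most $\epsilon$, because $A\ge\lambda^2$ and $C_0$ is large.

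Lemma 3.9 needs $n=t^{O(r^2)}\log(2d/\delta)$ samples, which is the stated bound. Each round examines $(d+2)|\mathcal Q|$ sample means, so the running time is $d^{r+O(1)}\mathrm{poly}(n)$. ∎

**Remark 3.11.** Without a limit on running time, the exponent $O(r^2)$ improves to $O(r)$. This is optimal in $k$, up to the constant in the exponent, by Theorem 1.5(b).

Take $\eta=\tau=t^{-12}$ and $q=\eta^{-4}$. The proofs of (3.3) and of Lemmas 3.8 and 3.9 are unchanged. Let $\mathcal Q$ consist of all unions of at most $2k$ sets $\{(b,x):b=f(\tilde x_U)\}$, with $|U|\le r-1$ and $f$ arbitrary. Then $\log|\mathcal Q|\le t^{O(r)}\log(2d)$. By (3.4), a single $Q\in\mathcal Q$ carries $\nu$, and $\pi(Q)\le2kA\eta\le t^{-11}$. So (3.5) follows with $G=\mathbf 1_Q$, and the rest of the proof applies.

### 3.7 Proof of Lemma 3.8

**Rounding the tests.** Define
$$\tilde w(x,y)=F\big(x;(h_a(y,\tilde x_{T_a}))_a\big)\,\mathbf 1\{x_J\in[-R,R)^J\},\qquad\tilde p=\tilde w\gamma/Z .$$
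Both $p$ and $\tilde p$ lie between $0$ and $\bar p$. We bound $\zeta=\int_{|y|\le2R}|p-\tilde p|$.

Points with $x_J\notin[-R,R)^J$ contribute at most $kr\eta^4$, by (3.3). At any other point where $p\ne\tilde p$, some test $h_a$ changes value under rounding. Round the coordinates of $T_a$ one at a time in a fixed order. Then the value changes at the step for some $j\in T_a$.

Fix $a$, $j$, $y$ and $x_{-j}$. This fixes the axis-parallel line along which that step moves. On this line, $h_a$ is non-constant on at most $\kappa_a$ of the $q$ intervals. So the step changes the value for a set of $x_j$ of length at most $2R\kappa_a/q$. Using $|p-\tilde p|\le e_j(x_{-j})$ and summing over $a$ and $j$,
$$\zeta\le kr\eta^4+8AkrR^2/q\le t^5\eta^4\le\eta^3/t .$$

**Integration by parts.** For fixed $x$, the function $\tilde w(x,\cdot)$ is constant between consecutive points of $\bigcup_aP_a(x)$. By (3.1),
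$$\nu(b,x):=\int\big(\Lambda_b'-\Lambda_b\langle\theta,\xi\rangle\big)\tilde p\,dy=\frac1Z\sum_{z\in\bigcup_aP_a(x)}\big(\tilde w(x,z-)-\tilde w(x,z+)\big)\Lambda_b(z)\gamma(x,z).$$
Assign each $z$ to the least $a$ with $z\in P_a(x)$, and let $\nu_a$ collect the terms assigned to $a$. Each jump of $\tilde w$ has size at most $\bar w(x)$, so (3.4) holds.

**The remainder.** The density of $\mathcal E=D-\langle\theta,\psi\rangle\pi-\nu$ is
$$\int\big(\Lambda_b'-\Lambda_b\langle\theta,\xi\rangle\big)(p-\tilde p)\,dy+\int\Lambda_b\langle\theta,\xi-\psi\rangle\,p\,dy .$$
Since $\bar w$ does not depend on $y$, we have $\int\langle\theta,\xi\rangle^2\bar p=\sigma^{-2}\int\bar p\le\lambda/\alpha$. Cauchy–Schwarz and (3.3) give
$$\|\mathcal E\|\le2\zeta/\eta+\sqrt{\zeta\lambda/\alpha}+\lambda\eta\le2\lambda\eta .$$
Finally, (3.4) gives $\|\nu_a\|\le\kappa_aA$. Hence $\|D\|\le\lambda R+kA+2\lambda\eta\le t^3$. ∎

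### 3.8 Proof of Lemma 3.9

Let $N=t^5/\tau$. Consider the sets $\mathcal X\setminus(Q_1\cup\dots\cup Q_i)$ with $i\le N$, together with their intersections with one more member of $\mathcal Q$. There are at most $(|\mathcal Q|+1)^{N+1}$ such sets $V$.

For $f=\psi_l\psi_{l'}\mathbf 1_V$, both $\hat\pi(f)$ and $\hat D(f)$ are means of independent variables bounded by $2R^2/\eta$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ all of them are within $\tau/(2M)$ of their expectations. Since $\psi_0=1$, this covers every statistic the algorithm can compute, and (iii) follows.

On this event, each removed piece $V_i=\mathcal K\cap Q$ satisfies
$$R\,|D|(V_i)\ge|D(\psi_l\mathbf 1_{V_i})|>M\pi(V_i)+\tau .$$
The pieces are disjoint, so the left sides sum to at most $R\|D\|\le t^5$. Hence the removed mass is at most $t^5/M=\frac14$, which is (i).

The same inequality shows that there are fewer than $N$ rounds. So the loop ends because no pair $(Q,l)$ meets its condition. Replacing the empirical quantities in that condition by their expectations gives (ii). ∎

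### 3.9 Proof of Lemma 3.10

Let $\mathcal U$ be the family of all subsets of the sets $T_a$, so that $|\mathcal U|\le2^{r-1}k$. Put $\rho=t^{-11}$.

**Marking.** We define, by downward induction on $|U|$, when a set $U\in\mathcal U$ is *marked at* $(b,x)$. The answer will depend only on $(b,\tilde x_U)$. We mark $U$ if either of the following holds.

1. For some $a$, $U=T_a$ and $\Lambda_b(z)>0$ for some $z\in P_a(x)$.
2. For some $j\notin U$ with $U\cup\{j\}\in\mathcal U$, the set $U\cup\{j\}$ is marked for at least $\rho q$ of the $q$ values of $\tilde x_j$, with $b$ and $\tilde x_U$ held fixed.

Let $\beta_U$ be the maximum over $x$ of the number of $b$ at which $U$ is marked. Rule 1 contributes at most $2\kappa_a$ for each $a$ with $T_a=U$. By counting pairs $(b,\tilde x_j)$, rule 2 contributes at most $\beta_{U\cup\{j\}}/\rho$ for each $j$. Therefore
$$\sum_{|U|=i}\beta_U\le2\sum_{a:\,|T_a|=i}\kappa_a+\frac r\rho\sum_{|U|=i+1}\beta_U .$$
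No member of $\mathcal U$ has size $r$. So for every $U$,
$$\beta_U\le\beta:=2k(r/\rho)^{r-1}\le t^{12r-11}=t^{-11}/\eta .\tag{3.6}$$

**Construction.** For $V\in\mathcal U$, let $I_V(b,x)$ be the indicator that some subset of $V$ is marked at $(b,x)$. Define
$$G_U=\sum_{V\subseteq U}(-1)^{|U\setminus V|}I_V,\qquad G=\sum_{U\in\mathcal U}G_U .$$
Each $G_U$ depends only on $(b,\tilde x_U)$. It is thus a combination of the cells on $U$, with coefficients at most $2^{r-1}$ in absolute value. In particular, $|1-G|\le1+4^{r-1}k\le t$.

For each value of $\tilde x_U$, the function $G_U$ is non-zero for at most $2^{r-1}\beta$ values of $b$. Also $\pi(b,x)\le\eta\,e(x)$. By (3.6),
$$\sum_Q|c_Q|\pi(Q)\le8^rk\beta\eta A\le t^{-10},\qquad\sum_Q|c_Q|\le8^rk\beta q^{r-1}\le t^{-10}q^r .$$

**Where $G$ equals one.** Suppose $\nu_a(b,x)\ne0$. By (3.4), $T_a$ is marked at $(b,x)$. Suppose further that every inclusion-minimal marked set at $(b,x)$ lies inside $T_a$. Then $I_V=I_{V\cap T_a}$ at this point, for all $V\in\mathcal U$.

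If $U$ contains some $j\notin T_a$, the terms for $V$ and $V\cup\{j\}$ in $G_U$ cancel, so $G_U=0$. Möbius inversion then gives
$$G=\sum_{U\subseteq T_a}G_U=I_{T_a}=1 .$$

**The exceptional points.** It remains to bound, for each $U\in\mathcal U$ with $U\not\subseteq T_a$, the $|\nu_a|$-measure of the points at which $U$ is a minimal marked set. Choose $j\in U\setminus T_a$ and fix $(b,x_{-j})$.

This determines whether $U\setminus\{j\}$ is marked. If it is, then $U$ is not minimal for any $x_j$. If it is not, then by rule 2 the set $U$ is marked for fewer than $\rho q$ values of $\tilde x_j$. Since $j\in J$, the density $\nu_a$ vanishes unless $x_j\in[-R,R)$. So the relevant values of $x_j$ have total length at most $2R\rho$.

Because $j\notin T_a$, the bound
$$|\nu_a(b,x)|\le e_j(x_{-j})\sum_{z\in P_a(x)}\Lambda_b(z)$$
does not depend on $x_j$. Integrating over $x_j$, summing over $b$ and integrating over $x_{-j}$ gives measure at most $2R\rho\kappa_aA$. Summing over $U$ and $a$,
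$$|\nu|(\{G\ne1\})\le|\mathcal U|\cdot2kA\cdot R\rho\le t\cdot t\cdot t^{-9}=t^{-7}.\qquad∎$$

### 3.10 Proof of Theorem 3.5(b)

When $r=1$, all the jumps of $w(x,\cdot)$ lie in one set of at most $k$ points, which does not depend on $x$. We use many weights, most of which vanish on this set. Let $L=\lceil110A\lambda k\rceil$, take the mesh $\eta=\omega/L$, and define
$$W_i(y)=L\sum_{b\equiv i\ (\mathrm{mod}\ L)}\Lambda_b(y),\qquad m_i=\mathbb E[W_i;\,|y|\le2\lambda],\qquad i=1,\dots,L .$$

**Many weights are admissible.** Each $W_i$ has period $\omega$ and average value $1$. So it is admissible whenever $m_i\ge\frac14$. Lemma 3.6 gives $m_i\le8A\lambda$. Since $\sum_iW_i=L$, the average of the $m_i$ is at least $\frac78$. Hence at least $3L/(64A\lambda)\ge5k$ indices have $m_i\ge\frac12$.

**Few weights meet a jump.** Call $i$ *clean* if $W_i$ vanishes at all the breakpoints. All but at most $2k$ indices are clean. For a clean index, integration by parts leaves no boundary terms, so
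$$c^{(i)}:=\mathbb E[\partial_y(W_i\xi)]=H^{(i)}\theta,\qquad\text{where }H^{(i)}=\mathbb E[W_i\,\xi\xi^\top].$$

**Concentration.** The set $E_i=\{W_i>0\}$ occupies a fraction $2/L$ of each period. Under $\gamma$, the density of $y$ given $x$ is unimodal and at most $\sqrt\lambda$. It therefore gives $E_i$ probability at most $\frac2L(1+2\omega\sqrt\lambda)\le4/L$. Since $p\le\bar p$, we get $\mathbb P(y\in E_i)\le\pi_0:=4/(\alpha L)$.

Let $Y=1+\xi_l^2+\xi_{l'}^2$. By Assumption 3.3, $\mathbb P(Y>C\lambda^2(\log L+z))\le e^{-z}/L$ for $z\ge0$. Splitting $Y$ at $C\lambda^2\log L$ gives
$$\mathbb E[Y^j;\,y\in E_i]\le j!\,\pi_0\,(C\lambda^2\log L)^j\qquad(j\ge1).$$
In particular, $H^{(i)}_{ll}\le B^2:=CA\log L$. Set $u=\epsilon/(Cs^2B^2A^2\lambda^3)\le\frac18$, with $C$ large enough that Lemma 3.7 gives error $\epsilon/3$.

The number $m_i$ and each entry of $c^{(i)}$ and $H^{(i)}$ are means of variables bounded by $(2L^2/\omega)Y\mathbf 1_{E_i}$, for suitable $l,l'$. Apply Bernstein's inequality with $b_0=C\lambda^2L^2\log L/\omega$, noting that $\pi_0b_0\ge1$. With probability at least $1-\delta$, all the sample means are accurate to within $u$ once
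$$n\ge C\pi_0b_0^2u^{-2}\log(Ld/\delta).$$
Since $\pi_0b_0^2=C\lambda^4L^3\log^2L/(\alpha\omega^2)$, the stated sample size suffices.

**The estimator.** Keep the indices with $\hat m_i\ge\frac38$. There are at least $5k$ of them and all are admissible, so more than half are clean and admissible. For each kept index, solve (3.2) with the empirical versions of $H^{(i)}$ and $c^{(i)}$, taking the estimate to be $0$ if the program is infeasible.

More than half of these estimates are within $\epsilon/3$ of $\theta$ in $\ell_1$-norm. Return any estimate that is within $2\epsilon/3$ of more than half of the estimates. One exists. It is within $2\epsilon/3$ of an accurate estimate, and hence within $\epsilon$ of $\theta$. ∎

## 4 Sparse Gaussian Graphical Models

### 4.1 Proof of Theorem 1.3

Fix $i$. Take $y=x_i$ as the response and $x_{-i}$ as the covariates. Under $\gamma$ this is a linear model with Gaussian noise, and its parameter (3.1) is
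$$\theta=\big(-v_i,\ \Theta_{ii},\ (\Theta_{ij})_{j\ne i}\big).$$

Absorbing the tests that do not read $x_i$ into $F$ gives Assumption 3.1. Definition 1.2 gives Assumption 3.2, and Assumption 3.3 is part of the hypothesis. Under $\gamma$, the variance of $x_j$ given all coordinates other than $i$ and $j$ is at least $1/\Theta_{jj}\ge1/\lambda$. This gives Assumption 3.4.

Apply Theorem 3.5 to every $i$, on the same samples, with failure probability $\delta/d$. A union bound finishes the proof. ∎

### 4.2 The Tail Condition

Let $\Sigma=\Theta^{-1}$ and $z=\Theta x-v$. Under $\gamma$, the variable $z_i$ has law $\mathcal N(0,\Theta_{ii})$ and is independent of $x_{-i}$. Definition 1.2 therefore gives $\mathbb P(|z_i|>u)\le\frac2\alpha e^{-u^2/(2\Theta_{ii})}$. Since $x=\mu+\Sigma z$, the triangle inequality for the sub-Gaussian norm shows that the tail condition of Theorem 1.3 holds whenever
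$$\lambda\ge C\max_j\Big(|\mu_j|+\sum_i|\Sigma_{ji}|\sqrt{\Theta_{ii}\log(2/\alpha)}\Big).$$
If $Z\ge\alpha$, then $p\le\gamma/\alpha$, and it suffices that $\lambda\ge C\max_j\big(|\mu_j|+\sqrt{\Sigma_{jj}\log(2/\alpha)}\big)$.

## 5 Lower Bounds

Let $\gamma_0=\mathcal N(0,I)$. All the Gaussians below have bounded parameters and at most two non-zero entries in each row of $\Theta$. All the sets have mass bounded below by an absolute constant. By Section 4.2, $s,\lambda,\alpha$ can thus be taken to be absolute constants.

### 5.1 A Useful Lemma

A random set can imitate a randomized selection rule.

**Lemma 5.1.** *Let $x=(x',x'')$ have independent parts under $\gamma$, and let $f(x')\in[0,1]$ have mean $Z>0$. Partition the space of $x''$ into $N\ge2/Z$ regions of equal probability, and label them $1,\dots,N$ by a uniformly random bijection. Let*
$$S=\{x:\mathrm{label}(x'')\le Nf(x')\}.$$
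*Then $S$ has mass at least $Z/2$. Averaged over the labelling, the law of $n$ samples truncated to $S$ is within total variation distance $3n^2/(ZN)$ of the law of $n$ samples selected by $f$.*

*Proof.* Given $x'$, the survival probability is $\lfloor Nf\rfloor/N\in[f-1/N,f]$. This gives the bound on the mass. It also shows that the two laws of $x'$ are within distance $1/(ZN)$.

Under truncation, the joint law of $x'$ and the label does not depend on the labelling, and each label has probability at most $2/(ZN)$. So the $n$ labels are distinct except with probability $n^2/(ZN)$. Given distinct labels and the values of $x'$, the $n$ regions form a uniformly random tuple of distinct regions. This is within distance $n^2/N$ of independent uniform regions. Inside its region, $x''$ has the same law in both experiments. ∎

### 5.2 Proof of Theorem 1.5(a)

Let $\chi(y)=y$ for the statement about $v_1$, and $\chi(y)=y^2/2$ for the statement about $\Theta_{11}$. Let $\gamma_1\propto e^{3\epsilon\chi(x_1)}\gamma_0$. The parameter in question differs by $3\epsilon$ between $\gamma_0$ and $\gamma_1$, so an estimator must distinguish them.

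Fix an integer $L\ge\max(2,2/\zeta)$. Constants $C_L,c_L>0$ depend only on $L$. We may assume that $k$ is large in terms of $L$, since otherwise the untruncated bound $\Omega(\epsilon^{-2})$ suffices.

**Two priors with equal moments.** Divide $[0,1)$ into $m$ equal blocks, and put $h=3\epsilon/m$. Let $a_i=\binom Li/i$ for $1\le i\le L$. The sum $\sum_i(-1)^{i-1}a_ii^j$ equals $1$ for $j=1$ and $0$ for $2\le j\le L$. By the binomial theorem,
$$\sum_{i=1}^L(-1)^{i-1}a_i\big((1+ih)^N-1\big)=Nh\qquad(N=0,1,\dots,L).\tag{5.1}$$

Independently on each block, with left endpoint $y_0$, draw independent Poisson processes $\Pi_1,\dots,\Pi_L$ with intensities $ma_i\,d\chi$. On that block define
$$f_0(y)=\prod_{i\text{ odd}}(1+ih)^{|\Pi_i\cap[y_0,y]|},\qquad f_1(y)=e^{3\epsilon(\chi(y)-\chi(y_0))}\prod_{i\text{ even}}(1+ih)^{|\Pi_i\cap[y_0,y]|}.$$
Set $f_0=f_1=0$ outside $[0,1)$.

Take $j\le L$ points $y_1,\dots,y_j$ in one block, and let $N(z)=|\{l:y_l\ge z\}|$. The exponential formula for Poisson processes gives, with expectations over the priors and integrals over the block,
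$$\log\mathbb E\prod_lf_0(y_l)=m\int\sum_{i\text{ odd}}a_i\big((1+ih)^{N(z)}-1\big)\,d\chi(z),$$
$$\log\mathbb E\prod_lf_1(y_l)=m\int\Big(hN(z)+\sum_{i\text{ even}}a_i\big((1+ih)^{N(z)}-1\big)\Big)d\chi(z).$$
These are equal by (5.1). So on each block, $f_0$ and $f_1$ have the same moments up to order $L$.

**The priors give valid instances.** For $i=0,1$, the function $f_i(x_1)\gamma_0$ is proportional to $w_i(x_1)\gamma_i$ for a step function $w_i$ with maximum $1$. The number $N_0$ of Poisson points in a block is a Poisson variable of mean at most $2^L$.

Take $m=\lfloor k/C_L\rfloor$ with $C_L$ large. With probability at least $0.99$, the function $w_i$ has at most $k$ breakpoints and every block has $N_0\le m/L$. In that case $1\le f_i\le e^{h+hm}\le e$ on $[0,1)$. So $w_i$ is a $(1,k)$-local rule whose survival probability is at least an absolute constant.

**The priors are hard to distinguish.** Only $x_1$ carries information. Let $\varrho$ be $Cn$ times the standard normal measure, and suppose we observe a Poisson process of intensity $f\,d\varrho$, where $f=f_0$ or $f=f_1$. For large $C$ it has at least $n$ points with probability $0.99$. Given $f$ and their number, these points are independent samples of the observed $x_1$.

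On one block, the likelihood ratio against intensity $\varrho$ is $\mathcal L_f(1)$, where
$$\mathcal L_f(z)=e^{-z\int(f-1)d\varrho}\prod_{\text{points }Y}\big(1+z(f(Y)-1)\big)=\sum_{j\ge0}z^j\mathcal L_f^{(j)} .$$
Let $u=\int(f-1)^2d\varrho$. Under intensity $\varrho$, the product $\mathcal L_f(z)\mathcal L_f(z')$ has mean $e^{zz'u}$. So the $\mathcal L_f^{(j)}$ are orthogonal, with second moments $u^j/j!$. It follows that
$$\Big\|\mathcal L_f(1)-\sum_{j\le L}\mathcal L_f^{(j)}\Big\|_{L^1}\le3u^{L/2}.$$
For $u\le1$ this comes from the $L^2$-norm of the tail of the series. For $u>1$ it comes from $\|\mathcal L_f(1)\|_{L^1}=1$ and the $L^2$-norm of the partial sum.

Each $\mathcal L_f^{(j)}$ is linear in $(f-1)^{\otimes j}$. For $j\le L$ it therefore has the same average under both priors. Moreover,
$$0\le f-1\le e^{h(1+LN_0)}-1\le h\,e^{1+LN_0},$$
and the block has $\varrho$-mass at most $Cn/m$. So $u^{L/2}$ has prior mean at most $C_L(n\epsilon^2/m^3)^{L/2}$.

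The blocks are independent, so the two mixtures are within total variation distance $C_Lm(n\epsilon^2/m^3)^{L/2}$. This is below $0.1$ when $n\le c_Lk^{3-2/L}/\epsilon^2$.

**From rules to sets.** Apply Lemma 5.1 to $w_i$, with $x'=x_1$ and with the $2^{d-1}$ orthants of $x''$ as regions. The resulting set is $(1,k)$-local. Since $d\ge C\log(k/\epsilon)$, the law of the samples changes by at most $0.01$.

Adding all the errors, no test has advantage more than $0.1+6\cdot0.01$ between the two priors. An estimator that succeeds with probability $2/3$ would give advantage $1/3$. ∎

### 5.3 Proof of Theorem 1.5(b) and (c)

Let $f(x)=e^{-(x_1+x_2)^2/4}$, so that $\mathbb E_{\gamma_0}f=1/\sqrt2$. The density $\gamma_1=\sqrt2f\gamma_0$ is an untruncated Gaussian with $\Theta_{12}=\frac12$, whereas $\gamma_0$ has $\Theta_{12}=0$.

For (b), cut each of $x_3,\dots,x_r$ into $k$ intervals of equal probability, and apply Lemma 5.1 to $\gamma_0$ and $f$ with the resulting $N=k^{r-2}$ regions. (For bounded $N$ there is nothing to prove.) The set $S$ is a single test on $r$ coordinates, with crossing number at most $\max(2,k-1)\le k$. So $n$ samples of $\gamma_0$ truncated to $S$ are within distance $O(n^2/N)$ of $n$ samples of $\gamma_1$. This proves (b).

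For (c), let $\Phi$ be the standard normal distribution function. For $T\subseteq\{3,\dots,d\}$ of size $r-2$, put
$$U_T=\sum_{j\in T}\Phi(x_j)\bmod1,\qquad S_T=\{U_T<f\}.$$
Each $S_T$ is a test on $r$ coordinates with crossing number at most $2$, and has mass $1/\sqrt2$ under $\gamma_0$. The likelihood ratio of $\gamma_0$ truncated to $S_T$, against $\gamma_1$, is $\mathcal L_T=\mathbf 1\{U_T<f\}/f$.

Under $\gamma_1$, the variables $U_T$ are uniform and pairwise independent, and the whole family is independent of $(x_1,x_2)$. So the functions $\mathcal L_T-1$ are orthogonal in $L^2(\gamma_1)$, with squared norm $\mathbb E_{\gamma_1}[1/f]-1=\sqrt2-1<1$. By Bessel's inequality, the mean of any query under $\gamma_1$ is a valid answer for all but at most $\tau^{-2}$ sets $T$.

Let the oracle give this answer whenever it is valid, and choose $T$ uniformly at random. An algorithm making $n_Q$ queries then behaves exactly as it does on $\gamma_1$, except with probability $n_Q\tau^{-2}/\binom{d-2}{r-2}$. For a correct algorithm this probability must be at least $1/3$. ∎

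## 6 Conclusion

Sparse Gaussian models can be learned from logarithmically many samples, in polynomial time, under any unknown rule built from local tests of bounded crossing number, provided the local survival probability is not too small. The cost depends on how many coordinates a test reads and on how often a coordinate is tested. It does not depend on the function that combines the tests or on the total mass of the truncation set.

Two questions remain. Our efficient estimator uses $(k/\epsilon)^{O(r^2)}\log d$ samples, while $(k/\epsilon)^{O(r)}\log d$ suffice without a time limit, and we do not know whether this gap is real. Our bounds also depend polynomially on the scale $\lambda$, and we do not know whether graph recovery under unknown local rules requires this.
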